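\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title{\LARGE\bf Saddle points of parametric problems and the dimension of the parameter space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the small separable perturbations in the saddle point variational principle of Kamburova, Marinov and Zlateva can be chosen to depend continuously, in the uniform distance, on a parameter from a normal space $T$. For infinite completely regular strategy spaces which are not both countably compact, this is possible for all continuous families with zero duality gap if and only if $\dim T\le 1$. If $\dim T=n$, the number of pure strategies that have to be mixed in the worst case is exactly $\lfloor n/2\rfloor+1$. When neither strategy space is countably compact, we construct a two-parameter family with zero gap for which no uniformly bounded continuous separable perturbation gives saddle points even on a dense set of parameters.
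\end{abstract}

\section{Introduction}

A variational principle asserts that an optimization problem becomes solvable after a small change of its objective. The model result, for complete metric spaces, is due to Ekeland~\cite{Ek}. A principle for minimization on completely regular spaces, with bounded continuous perturbations, was found in 2010 by Kenderov and Revalski~\cite{KR10}, who extended it to supinf problems in~\cite{KR17}. Generic versions of the latter are proved in~\cite{GKR}. In 2023 Kamburova, Marinov and Zlateva~\cite{KMZ} combined the supinf and the infsup principles into a principle for saddle points: if $f(x,y)$ is upper semicontinuous in $x$, lower semicontinuous in $y$, and its supinf and infsup values are finite and equal, then $f(x,y)-k(x)+r(y)$ has a saddle point for some continuous $k$ and $r$ of arbitrarily small supremum norm. They also showed that in first countable spaces the perturbed problem can be made well-posed, and that the minimization principle characterizes complete regularity.

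\smallskip

When the problem depends on a parameter, one wants the perturbation to depend on it continuously. For convex minimization in Banach spaces such parametric principles were obtained by Georgiev~\cite{Ge}, Vesel\'y~\cite{Ve}, and Deville and Proch\'azka~\cite{DP}. Without convexity the minimizers may be forced to jump. Still, in 2024 Topalova and Zlateva~\cite{TZ} proved, for complete metric spaces and a separable parameter space, that a perturbation continuous in the parameter produces a strong minimum for a dense $G_\delta$ set of parameters. Their result does not restrict the dimension of the parameter space.

\smallskip

We show that for saddle points the dimension is decisive, even though we ask only the perturbation, and not the solution, to be continuous. Let the parameter range over a normal space $T$, and let continuity refer to the uniform distance. The supinf and the infsup principles have parametric versions for every $T$. The saddle point principle has one if $\dim T\le1$, and for $\dim T=n$ it has one in which each player mixes at most $\lfloor n/2\rfloor+1$ pure strategies (Theorem~\ref{upper}). Our main results are two lower bounds. First, the number $\lfloor n/2\rfloor+1$ cannot be reduced for any $T$ of dimension $n$, provided the strategy spaces are infinite and not both countably compact. This yields a characterization of the inequality $\dim T\le 2p-1$ (Theorems~\ref{lower} and~\ref{char}). Second, if neither strategy space is countably compact, there is a family over $\R^2$ with zero duality gap such that every bounded continuous perturbation which creates a single saddle point opens a gap on a nonempty open set of parameters (Theorem~\ref{rigid}). So the theorem of Topalova and Zlateva has no analogue for saddle points and separable perturbations. In the last section we show that, for first countable strategy spaces which are not both singletons, well-posedness at all parameters can always be achieved exactly when $\dim T=0$.

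\section{Parametric variational principle for saddle points}

All spaces are nonempty and Hausdorff. Throughout, $X$ and $Y$ are completely regular, $T$ is normal, and $\dim T$ is its covering dimension. By $C(X)$ we mean the bounded continuous real functions on $X$ with the supremum norm $\|\cdot\|_\infty$. We write $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$.

For $f:X\times Y\to[-\infty,+\infty]$ we use the notation of \cite{KMZ}:
\[
v_f(x):=\inf_{y\in Y}f(x,y),\qquad w_f(y):=\sup_{x\in X}f(x,y),
\]
\[
V_f:=\sup_X v_f,\qquad W_f:=\inf_Y w_f .
\]
A point $(x,y)$ solves the supinf problem if $f(x,y)=v_f(x)=V_f$, solves the infsup problem if $f(x,y)=w_f(y)=W_f$, and is a saddle point if $v_f(x)=w_f(y)$.

Let $\F$ be the set of all $f$ such that every $f(\cdot,y)$ is upper semicontinuous, every $f(x,\cdot)$ is lower semicontinuous, and $V_f$, $W_f$ are finite. These are the assumptions (A1)--(A4) of \cite{KMZ}. The duality gap of $f\in\F$ is $\Delta_f:=W_f-V_f\ge0$. We put
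\[
d(f,g):=\inf\{\delta\ge0:\ f-\delta\le g\le f+\delta\}
\]
and give $\F$ the metric $\min\{d,1\}$. The quantities $V_f$, $W_f$ and $\Delta_f$ are continuous on $\F$.

\begin{defi}
A \emph{continuous family} $\{f_t\}_{t\in T}$ is a continuous mapping from $T$ to $\F$. It has \emph{zero gap} if $\Delta_{f_t}=0$ for all $t$. A \emph{continuous perturbation} of it is a family
\[
g_t(x,y):=f_t(x,y)-k_t(x)+r_t(y),
\]
where $t\mapsto k_t\in C(X)$ and $t\mapsto r_t\in C(Y)$ are norm continuous. We call it \emph{bounded} if $\sup_t(\|k_t\|_\infty+\|r_t\|_\infty)<\infty$, and an \emph{$\eps$-perturbation} if $\|k_t\|_\infty<\eps$ and $\|r_t\|_\infty<\eps$ for all $t$.
\end{defi}

\begin{defi}
Let $g\in\F$, and let $\mu$, $\nu$ be finitely supported probability measures on $\{v_g>-\infty\}$ and $\{w_g<+\infty\}$, respectively. The pair $(\mu,\nu)$ is a \emph{mixed saddle point} of $g$ if for some $c\in\R$
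\begin{equation}\label{mixed}
\int g(x,\cdot)\,d\nu\le c\le\int g(\cdot,y)\,d\mu,\qquad\forall x\in X,\ \forall y\in Y.
\end{equation}
Its \emph{size} is $\max\{|\supp\mu|,|\supp\nu|\}$.
\end{defi}

Mixed saddle points of size one are the same as saddle points. Our starting point is the following result.

\begin{theo}[\cite{KR10}]\label{KR}
Suppose that $f:X\to\R\cup\{+\infty\}$ is lower semicontinuous, bounded below, and finite at $x_0$. Then $x_0$ minimizes $f+h$ for some nonnegative $h\in C(X)$ with $h(x_0)=0$ and $\|h\|_\infty=f(x_0)-\inf_Xf$.
\end{theo}

For a fixed point $x_0$ the function $h$ can be selected continuously. Let $U(x_0)$ be the set of bounded upper semicontinuous functions $\varphi:X\to[0,\infty)$ with $\varphi(x_0)=0$, equipped with the supremum metric.

\begin{lem}\label{select}
For every $x_0\in X$ there is a continuous mapping $M_{x_0}:U(x_0)\to C(X)$ such that $\varphi\le M_{x_0}\varphi\le\|\varphi\|_\infty$ and $(M_{x_0}\varphi)(x_0)=0$ for all $\varphi\in U(x_0)$.
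\end{lem}

\begin{proof}
The set $\Phi(\varphi):=\{h\in C(X):\varphi\le h\le\|\varphi\|_\infty,\ h(x_0)=0\}$ is closed and convex. It is nonempty by Theorem~\ref{KR} applied to $-\varphi$. Let $h\in\Phi(\varphi)$, $\psi\in U(x_0)$ and $\|\psi-\varphi\|_\infty\le\delta$. Then $(\psi-h)^+$ belongs to $U(x_0)$ and has norm at most $\delta$. For $h'\in\Phi((\psi-h)^+)$ the function $\min\{h+h',\|\psi\|_\infty\}$ belongs to $\Phi(\psi)$ and is within $\delta$ of $h$. Hence $\Phi$ is lower semicontinuous. By Michael's theorem~\cite{Mi}, a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.
\end{proof}

The dimension enters through a theorem of Ostrand.

\begin{theo}[{\cite[Section 3.2]{En}}]\label{ostrand}
If $\dim T\le n$ and $\{U_s\}_s$ is a locally finite open cover of $T$, then $T$ is covered by open sets $U_{s,l}\subset U_s$, $l=0,\dots,n$, which for each fixed $l$ are pairwise disjoint.
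\end{theo}

A partition of unity would lead to mixing $n+1$ strategies. We halve this number by letting the two players change their strategies at different parameters.

\begin{theo}\label{upper}
Let $\{f_t\}_{t\in T}$ be a continuous family and $\eps>0$. There is a continuous perturbation $g_t=f_t-k_t+r_t$ with $k_t\ge0$, $r_t\ge0$ and
\[
\|k_t\|_\infty<\Delta_{f_t}+\eps,\qquad\|r_t\|_\infty<\Delta_{f_t}+\eps,
\]
such that for every $t\in T$:
\begin{enumerate}
\item[(a)] the supinf and the infsup problems for $g_t$ have solutions, and $g_t$ has a mixed saddle point;
\item[(b)] if $\dim T=n<\infty$, then $g_t$ has a mixed saddle point of size at most $\lfloor n/2\rfloor+1$. In particular, $g_t$ has a saddle point if $\dim T\le1$.
\end{enumerate}
\end{theo}

\begin{proof}
The open sets $\{f\in\F: v_f(x)>V_f-\eps/2,\ w_f(y)<W_f+\eps/2\}$, where $(x,y)\in X\times Y$, cover the metric space $\F$. Take a locally finite open refinement and pull it back to $T$. We get a locally finite open cover $\{O_i\}_i$ of $T$ and points $x_i\in X$, $y_i\in Y$ with
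\begin{equation}\label{good}
v_{f_t}(x_i)>V_{f_t}-\eps/2,\qquad w_{f_t}(y_i)<W_{f_t}+\eps/2,\qquad\forall t\in O_i.
\end{equation}
If $\dim T=n<\infty$, then by Theorem~\ref{ostrand} we may suppose that each index has a colour $\kappa(i)\in\{0,\dots,n\}$ and that the sets of one colour are pairwise disjoint. Otherwise put $\kappa(i):=0$.

Choose a partition of unity $\{\lambda_i\}_i$ with $\supp\lambda_i\subset O_i$, and continuous functions $\chi_i:T\to[0,1]$ with $\chi_i=1$ on $\supp\lambda_i$ and $\supp\chi_i\subset O_i$. Define the continuous functions
\[
\alpha_i:=\frac{\lambda_i}{\max_l\lambda_l},\qquad
\beta_i:=\frac{4^{\kappa(i)}\lambda_i}{\max_l4^{\kappa(l)}\lambda_l},
\]
and the nonempty finite sets
\[
I(t):=\{i:\alpha_i(t)>1/2\},\qquad J(t):=\{j:\beta_j(t)>1/2\}.
\]
If $i,j\in I(t)\cap J(t)$, then $\alpha_i(t)/\alpha_j(t)$ and $\beta_i(t)/\beta_j(t)$ lie in $(1/2,2)$. So $4^{\kappa(i)-\kappa(j)}\in(1/4,4)$, that is, $\kappa(i)=\kappa(j)$. When $\dim T=n$, this forces $i=j$, and also $|I(t)\cup J(t)|\le n+1$. In that case $|I(t)|+|J(t)|\le n+2$, and therefore
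\begin{equation}\label{half}
\min\{|I(t)|,|J(t)|\}\le\lfloor n/2\rfloor+1.
\end{equation}

\smallskip

Next we define the perturbation. Put $E(t):=\Delta_{f_t}+\eps$. For $t\in O_i\cap O_j$ it follows from \eqref{good} that $f_t(x_i,y_j)$ is finite and $w_{f_t}(y_j)-v_{f_t}(x_i)<E(t)$. Let
\begin{align*}
\varphi_{i,t}(x)&:=\max_j\ \chi_i(t)\chi_j(t)\,[f_t(x,y_j)-f_t(x_i,y_j)]^+,\\
\psi_{j,t}(y)&:=\max_i\ \chi_i(t)\chi_j(t)\,[f_t(x_i,y_j)-f_t(x_i,y)]^+,
\end{align*}
where a term is read as $0$ if $t\notin O_i\cap O_j$. Then $\varphi_{i,t}\in U(x_i)$ and $\psi_{j,t}\in U(y_j)$, and both have norm less than $E(t)$. They depend continuously on $t$, because each term does and locally only finitely many terms are nonzero. Using Lemma~\ref{select} in $X$ and in $Y$, set
\begin{align*}
k_t(x)&:=\min_i\big\{(M_{x_i}\varphi_{i,t})(x)+2E(t)(1-\alpha_i(t))\big\},\\
r_t(y)&:=\min_j\big\{(M_{y_j}\psi_{j,t})(y)+2E(t)(1-\beta_j(t))\big\}.
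\end{align*}
In the first formula there is a term with $\alpha_i(t)=1$, and its norm is less than $E(t)$. The terms with $i\notin I(t)$ are at least $E(t)$ everywhere. Hence the minimum is always attained in $I(t)$, $k_t\ge0$ and $\|k_t\|_\infty<E(t)$. Locally in $t$ the minimum can be restricted to a fixed finite set of indices, so $k_t\in C(X)$ and $t\mapsto k_t$ is continuous. The same holds for $r_t$.

\smallskip

Fix $t$ and write $g$, $I$, $J$ for $g_t$, $I(t)$, $J(t)$. Given $x\in X$, let $i\in I$ attain the minimum defining $k_t(x)$. As $k_t(x_i)\le2E(t)(1-\alpha_i(t))$, for every $j\in J$ we have
\[
k_t(x)-k_t(x_i)\ge\varphi_{i,t}(x)\ge f_t(x,y_j)-f_t(x_i,y_j).
\]
Together with the symmetric argument for $r_t$, this gives
\begin{align}
&\forall x\in X\ \ \exists i\in I\ \ \forall j\in J:\quad g(x,y_j)\le g(x_i,y_j),\label{dom1}\\
&\forall y\in Y\ \ \exists j\in J\ \ \forall i\in I:\quad g(x_i,y)\ge g(x_i,y_j).\label{dom2}
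\end{align}
By \eqref{dom2}, $v_g(x_i)=\min_{j\in J}g(x_i,y_j)$ for $i\in I$, and then $V_g=\max_{i\in I}v_g(x_i)$ by \eqref{dom1}. So the supinf problem has a solution, and likewise the infsup problem. By von Neumann's theorem the real matrix $(g(x_i,y_j))_{i\in I,j\in J}$ has a mixed saddle point $(\mu,\nu)$ with some value $c$. By \eqref{dom1} and \eqref{dom2}, every such pair defines a mixed saddle point of $g$. This proves~(a).

Suppose, for definiteness, that $|I|\le|J|$. The columns used by $\nu$ lie in the hyperplane $\{a\in\R^I:\langle\mu,a\rangle=c\}$. By Carath\'eodory's theorem their $\nu$-average is a convex combination of at most $|I|$ of them. Thus there is a mixed saddle point of size at most $\min\{|I|,|J|\}$, and (b) follows from \eqref{half}.
\end{proof}

\begin{rem}
Properties \eqref{dom1} and \eqref{dom2} are a weak form of Shapley's notion of a generalized saddle point~\cite{Sh}, and the bound $\min\{|I|,|J|\}$ for matrix games goes back to Shapley and Snow~\cite{SS}. The term $\Delta_{f_t}$ in the estimates is the one in \cite[Theorem~3.3]{KMZ}, and it cannot be multiplied by a constant less than one. Indeed, the $2\times2$ identity matrix has gap $1$, and for nonnegative $k$, $r$ a saddle point at an entry $0$ requires $\|k\|_\infty\ge1$, while one at an entry $1$ requires $\|r\|_\infty\ge1$.
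\end{rem}

\section{Characterization of the dimension of the parameter space}

With two parameters the players can be forced to change their strategies simultaneously. The simplest instance is bilinear.

\begin{exa}
Let $X=Y=[-1,1]\setminus\{0\}$, $T=[-1,1]^2$ and
\[
f_t(x,y):=xy+t_1x+t_2y=(x+t_2)(y+t_1)-t_1t_2.
\]
Letting $x\to-t_2$ and $y\to-t_1$, we see that the gap is zero. Write a continuous $\frac12$-perturbation as $g_t=xy+s_t(x)+u_t(y)$, where $s_t(x)=t_1x-k_t(x)$ and $u_t(y)=t_2y+r_t(y)$. The continuous functions
\[
\sup_{x>0}s_t-\sup_{x<0}s_t\qquad\text{and}\qquad\inf_{y>0}u_t-\inf_{y<0}u_t
\]
differ from $t_1$ and $t_2$, respectively, by less than $1$. By Brouwer's theorem they have a common zero $t$. After subtracting a constant, $g_t$ becomes $g=xy+s(x)+u(y)$, where both suprema of $s$ and both infima of $u$ equal $0$. Then $v_g(x)\le s(x)\le0\le u(y)\le w_g(y)$ for all $x$, $y$. At a saddle point we would have $s(x)=u(y)=g(x,y)=0$, and so $xy=0$, which is impossible.
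\end{exa}

For a general $T$, Brouwer's theorem is replaced by the theorem on partitions of Eilenberg, Otto and Hemmingsen. A partition between $A$ and $B$ is a closed set whose complement is the union of two disjoint open sets, one containing $A$ and the other $B$.

\begin{theo}[{\cite[Section 3.2]{En}}]\label{EO}
If $\dim T\ge n\ge1$, there are pairs $(A_l,B_l)$, $l=1,\dots,n$, of disjoint closed subsets of $T$ such that $L_1\cap\dots\cap L_n\ne\emptyset$ whenever each $L_l$ is a partition between $A_l$ and $B_l$.
\end{theo}

Take continuous $F_l:T\to[-1,1]$ equal to $-1$ on $A_l$ and to $1$ on $B_l$. If $G_l$ is continuous and $|G_l-F_l|<1$, then $G_l^{-1}(0)$ is a partition between $A_l$ and $B_l$. So $F=(F_1,\dots,F_n)$ has the following property:
\begin{equation}\label{stable}
\begin{gathered}
\text{every continuous $G:T\to\R^n$ with $|G_l-F_l|<1$ on $T$}\\
\text{for $l=1,\dots,n$ has a zero.}
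\end{gathered}
\end{equation}

\begin{theo}\label{lower}
Let $p\ge1$ be an integer and $\dim T\ge2p$. Suppose that $X$ has more than $p$ points and that $Y$ is not countably compact. Then there is a continuous family $\{f_t\}_{t\in T}$ of bounded functions, with zero gap, which has the following property. For every continuous $\frac12$-perturbation $\{g_t\}$ there is $t\in T$ such that each mixed saddle point $(\mu,\nu)$ of $g_t$, if there is any, satisfies
\[
|\supp\mu|\ge p+1\qquad\text{and}\qquad|\supp\nu|\ge p+1.
\]
For $X=Y=\R$ the functions $f_t$ can be taken continuous on $\R^2$.
\end{theo}

\begin{proof}
Let $e_0,\dots,e_p\in\R^p$ be the vertices of a regular simplex inscribed in the Euclidean unit sphere. Their sum is $0$ and any $p$ of them are linearly independent. In particular, for $z\ne0$ the numbers $\langle z,e_i\rangle$ take both signs.

We use pairwise disjoint sets $X_0,\dots,X_p\subset X$, pairwise disjoint sets $Y_0,\dots,Y_p\subset Y$, mappings $\xi$ on $X$ and $\eta$ on $Y$ with values in the unit ball of $\R^p$, and functions $\alpha_i:X\to[0,1]$, $\beta_j:Y\to[0,1]$, such that:
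\begin{itemize}
\item $\xi=e_i$ on $X_i$, $\alpha_i=0$ outside $X_i$, and $\alpha_i$ takes the value $1$;
\item $\eta(y)$ is a positive multiple of $e_j$ for $y\in Y_j$, $\beta_j=0$ outside $Y_j$, and $\beta_j=1$ along a sequence on which $\eta$ tends to $0$.
\end{itemize}
To get them, choose distinct points $x_0,\dots,x_p\in X$ and distinct points $y_{jm}$, $0\le j\le p$, $m\ge1$, forming a closed discrete subset of $Y$. Let $X_i:=\{x_i\}$, $Y_j:=\{y_{jm}:m\ge1\}$, $\xi(x_i):=e_i$, $\eta(y_{jm}):=e_j/m$, with $\xi$ and $\eta$ zero elsewhere, and let $\alpha_i$, $\beta_j$ be the characteristic functions of $X_i$, $Y_j$.

For $X=Y=\R$ we take continuous data instead. Let the $x_i$ and the $y_{jm}$ be positive integers, and replace each of them by the closed interval of length $1/2$ centred at it. Give $\xi$ and $\eta$ the above values on these intervals and extend them continuously into the unit ball. Let $\alpha_i$ and $\beta_j$ consist of tent functions of height $1$ over the corresponding intervals.

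Let $F=(a_1,\dots,a_p,b_1,\dots,b_p):T\to[-1,1]^{2p}$ satisfy \eqref{stable}, put $a_0=b_0:=0$, and define
\[
s_t(x):=\sum_{i=0}^p(3+a_i(t))\alpha_i(x),\qquad
u_t(y):=|\eta(y)|-\sum_{j=0}^p(3-b_j(t))\beta_j(y),
\]
\[
f_t(x,y):=\langle\xi(x),\eta(y)\rangle+s_t(x)+u_t(y).
\]
With the first choice of data, $f_t(\cdot,y)$ is constant outside a finite set and not smaller on it, and $f_t(x,\cdot)$ is constant outside a closed discrete set and not larger on it. With the second choice $f_t$ is continuous. In both cases $\{f_t\}$ is a continuous family of bounded functions. From $0\le\langle\xi,\eta\rangle+|\eta|\le2|\eta|$ we obtain
\[
W_{f_t}\le\max_ia_i(t)+\min_jb_j(t)\le V_{f_t},
\]
so the gap is zero.

\smallskip

Let $g_t=f_t-k_t+r_t$ be a continuous $\frac12$-perturbation. The continuous functions
\[
\sigma_i(t):=\sup_{X_i}(s_t-k_t),\qquad\tau_j(t):=\inf_{Y_j}(u_t+r_t)
\]
differ from $3+a_i(t)$ and $b_j(t)-3$, respectively, by less than $1/2$. Apply \eqref{stable} to the mapping with coordinates $\sigma_i-\sigma_0$ and $\tau_j-\tau_0$, $1\le i,j\le p$. It gives $t\in T$ at which all $\sigma_i$ have a common value $\sigma>5/2$ and all $\tau_j$ have a common value $\tau<-5/2$. For this $t$ put $s:=s_t-k_t-\sigma$ and $u:=u_t+r_t-\tau$. Then
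\[
g:=g_t-\sigma-\tau=\langle\xi,\eta\rangle+s+u .
\]
The function $s$ has supremum $0$ on each $X_i$ and is negative outside $\bigcup_iX_i$. The function $u$ has infimum $0$ on each $Y_j$ and is positive outside $\bigcup_jY_j$.

Let $(\mu,\nu)$ satisfy \eqref{mixed} for $g$. Denote by $\bar\xi$, $\bar s$ the means of $\xi$, $s$ with respect to $\mu$, and by $\bar\eta$, $\bar u$ the means of $\eta$, $u$ with respect to $\nu$. In the left inequality of \eqref{mixed} take the supremum over $\bigcup_iX_i$. In the right one take the infimum over a set $Y_j$ for which $\langle\bar\xi,e_j\rangle\le0$. We get
\[
\max_i\langle e_i,\bar\eta\rangle+\bar u\le c\le\bar s\le0 .
\]
Both summands on the left are nonnegative, so $\bar\eta=0$ and $\bar u=\bar s=c=0$. Hence $\supp\nu\subset\{u=0\}\subset\bigcup_jY_j$ and $\supp\mu\subset\{s=0\}\subset\bigcup_iX_i$.

Since $\bar\eta=0$ and any $p$ of the $e_j$ are linearly independent, $\supp\nu$ meets every $Y_j$. At $y\in Y_j\cap\supp\nu$ the right inequality of \eqref{mixed} reads $\langle\bar\xi,\eta(y)\rangle\ge0$. Thus $\langle\bar\xi,e_j\rangle\ge0$ for all $j$, which means that $\bar\xi=0$. Therefore $\supp\mu$ meets every $X_i$.
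\end{proof}

The two bounds match, and we obtain the announced characterization. The case $p=1$ concerns ordinary saddle points and is the parametric form of \cite[Theorem~3.5]{KMZ}.

\begin{theo}\label{char}
Let $p\ge1$ be an integer. Suppose that $X$ and $Y$ have more than $p$ points each and are not both countably compact. For a normal space $T$ the following are equivalent:
\begin{enumerate}
\item[(a)] for every continuous family $\{f_t\}_{t\in T}$ with zero gap and every $\eps>0$ there is a continuous $\eps$-perturbation $\{g_t\}$ such that each $g_t$ has a mixed saddle point of size at most $p$;
\item[(b)] $\dim T\le2p-1$.
\end{enumerate}
\end{theo}

\begin{proof}
Theorem~\ref{upper} shows that (b) implies (a). For the converse we may suppose that $Y$ is not countably compact, since passing from $f$ to $(y,x)\mapsto-f(x,y)$ exchanges the two spaces. If $\dim T\ge2p$, then (a) fails for $\eps=1/2$ by Theorem~\ref{lower}.
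\end{proof}

\begin{rem}
For all other pairs $X$, $Y$ assertion (a) holds for every $T$. If both spaces are countably compact, then the semicontinuous functions $v_f$ and $w_f$ attain $V_f$ and $W_f$, so no perturbation is needed. If one of them has at most $p$ points, then the matrix in the proof of Theorem~\ref{upper} has at most $p$ distinct rows or at most $p$ distinct columns.
\end{rem}

\begin{rem}
The separable form of the perturbation matters. Let $\{f_t\}$ be a continuous family of continuous real functions with zero gap, and let $z_t$ be the truncation of $f_t-V_{f_t}$ to $[-\eps,\eps]$. Then $z_t\in C(X\times Y)$ depends continuously on $t$. Whatever $T$ is, $f_t-z_t$ has a saddle point at each $(x,y)$ with $v_{f_t}(x)\ge V_{f_t}-\eps$ and $w_{f_t}(y)\le V_{f_t}+\eps$.
\end{rem}

\section{Saddle points for a dense set of parameters}

Theorem~\ref{lower} produces one bad parameter. In view of \cite{TZ} one could still hope for saddle points at most parameters, in the sense of category or of measure. In general they cannot be obtained even on a dense set.

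\begin{theo}\label{rigid}
Suppose that neither $X$ nor $Y$ is countably compact. Then there is a continuous family $\{f_t\}_{t\in\R^2}$ with zero gap such that, for every bounded continuous perturbation $\{g_t\}$, at least one of the following holds:
\begin{enumerate}
\item[(a)] $\Delta_{g_t}>0$ for all $t$ in a nonempty open set;
\item[(b)] none of the functions $g_t$ has a saddle point.
\end{enumerate}
In particular, the set of $t$ for which $g_t$ has a saddle point is not dense. If $X$ and $Y$ are countably infinite and discrete, the $f_t$ can be taken real-valued.
\end{theo}

We first construct the family for $X=Y=\Q$ with the discrete topology. It will be built around its mixed second differences, which separable perturbations do not change.

List the points of $\Q^2$ without repetition as $z_N=(x_N,y_N)$, $N\ge1$. Inductively choose irrational numbers $\delta_N\in(0,1/N)$ and the sixteen-point sets
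\[
S_N:=\{x_N\pm\delta_N,\ x_N\pm2\delta_N\}\times\{y_N\pm\delta_N,\ y_N\pm2\delta_N\}
\]
so that
\begin{equation}\label{delta}
2\delta_N<\min\{|s_1-x_N|,|s_2-y_N|\},\qquad\forall(s_1,s_2)\in S_1\cup\dots\cup S_{N-1}.
\end{equation}
This is possible because the points already chosen have irrational coordinates. The sets $S_N$ are pairwise disjoint and their union $S$ is dense in $\R^2$.

For $s\in S_N$ and $t\in\R^2$ let
\[
(A,B):=\frac{t-s}{\max\{\|t-s\|_1,\ \delta_N/2\}},\qquad\rho_s(t):=|A|+|B|\in[0,1].
\]
Then $\rho_s(t)=0$ only for $t=s$. Moreover, for a given $t$ at most one $s\in S_N$ has $\rho_s(t)<1$, since the points of $S_N$ are at least $\delta_N$ apart. Define on $\Q^2$
\[
G_{s,t}(x,y):=\begin{cases}
B^-,&x>s_1,\ y>s_2,\\
B^+,&x<s_1,\ y<s_2,\\
-A^-,&x>s_1,\ y<s_2,\\
-A^+,&x<s_1,\ y>s_2.
\end{cases}
\]
With $\omega_N:=100^{-N}$, and $\mathbf 1_{z}$ denoting the characteristic function of $\{z\}$, put
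\[
h_t:=\sum_{N=1}^\infty\omega_N\Big(\frac52\,\mathbf 1_{z_N}+\sum_{s\in S_N}G_{s,t}\Big),
\]
\[
f_t(x,y):=h_t(x,y)-|x-t_1|+|y-t_2|.
\]
The tails of the series are controlled by
\begin{equation}\label{tail}
\Big(\frac52+16\Big)\sum_{L>N}\omega_L<\frac{\omega_N}4,\qquad N\ge0.
\end{equation}
In particular $|h_t|<1/4$, and $\{f_t\}$ is a continuous family.

By a \emph{rectangle} we mean a set $R=[x',x'']\times[y',y'']\subset\R^2$ with rational $x'<x''$ and $y'<y''$. For such a set let
\[
D_t(R):=f_t(x'',y'')+f_t(x',y')-f_t(x'',y')-f_t(x',y'').
\]

\begin{lem}\label{rect}
For every $t\in\R^2$ and every rectangle $R$:
\begin{enumerate}
\item[(i)] $\Delta_{f_t}=0$;
\item[(ii)] if $z_N$ is a vertex of $R$, then $|D_t(R)|\ge\omega_N/4$;
\item[(iii)] if $s\in S_L\cap R$, then $|D_t(R)|\ge\omega_L\rho_s(t)/41$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The value $G_{s,t}(x,y)$ is negative only if $s_1$ lies strictly between $x$ and $t_1$, and positive only if $s_2$ lies strictly between $y$ and $t_2$. Fix $N$. If $x$ is close enough to $t_1$, the first $N$ terms of $h_t(x,\cdot)$ are nonnegative. If $y\ne t_2$ is close enough to $t_2$, then $y\notin\{y_1,\dots,y_N\}$ and the first $N$ terms of $h_t(\cdot,y)$ are nonpositive. By \eqref{tail}, $V_{f_t}\ge-\omega_N/4$ and $W_{f_t}\le\omega_N/4$. Now let $N\to\infty$.

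\smallskip

(ii) The function $G_{s,t}$ has second difference $\rho_s(t)$ over $R$ if $s\in R$, and $0$ otherwise. Hence
\begin{equation}\label{D}
D_t(R)=\sum_{L=1}^\infty\omega_L\Big(\frac52\,\theta_L+\sum_{s\in S_L\cap R}\rho_s(t)\Big),
\end{equation}
where $\theta_L=\pm1$ if $z_L$ is a vertex of $R$, and $\theta_L=0$ otherwise. It suffices to consider the vertex $z_N$ with the least index. Let
\[
m:=\sum_{L\le N}\omega_L\sum_{s\in S_L\cap R}\rho_s(t).
\]
Since $z_N$ is a vertex, $S_N\cap R$ is a product of two sets with at most two elements each. So it has $0$, $1$, $2$ or $4$ points. If it has four, then $m\ge3\omega_N$, because $\rho_s(t)=1$ for at least three of them. Otherwise one side of $R$ is shorter than $2\delta_N$. Then, by \eqref{delta}, $R$ misses $S_1,\dots,S_{N-1}$, and $0\le m\le2\omega_N$. In both cases $|m\pm\frac52\omega_N|\ge\omega_N/2$. By \eqref{tail}, the terms of \eqref{D} with $L>N$ contribute less than $\omega_N/4$ in absolute value.

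\smallskip

(iii) Let $N$ again be the least index of a vertex. As $R$ has four vertices, \eqref{D} gives $D_t(R)\ge\omega_L\rho_s(t)-10\,\omega_N$. By (ii), $10\,\omega_N\le40|D_t(R)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
Let first $X=Y=\Q$ be discrete, and let $g_t=f_t-k_t+r_t$ be a continuous perturbation of the above family with $\|k_t\|_\infty+\|r_t\|_\infty\le K$ for all $t$. Suppose that (a) fails. Since $\Delta_{g_t}$ is continuous in $t$, it vanishes identically.

Call $x\in X$ \emph{$\delta$-optimal at $t$} if $v_{g_t}(x)>V_{g_t}-\delta$, and call $y\in Y$ $\delta$-optimal at $t$ if $w_{g_t}(y)<W_{g_t}+\delta$. For such $x$ and $y$ we have $|g_t(x,y)-V_{g_t}|<\delta$, because the gap is zero. The functions $g_t$ and $f_t$ have the same second differences. Therefore, for $R=[x',x'']\times[y',y'']$,
\begin{equation}\label{flat}
|D_t(R)|<4\delta\quad\text{whenever $x',x'',y',y''$ are $\delta$-optimal at $t$.}
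\end{equation}

We claim that for every $s\in S$ and every $\delta>0$ there are points $x'<s_1<x''$ and $y'<s_2<y''$ which are $\delta$-optimal at the parameter $s$. Consider the continuous mapping $P:\R^2\to\R^2$ given by
\[
P(t):=\Big(\sup_{x>s_1}v_{g_t}(x)-\sup_{x<s_1}v_{g_t}(x),\ \ \inf_{y<s_2}w_{g_t}(y)-\inf_{y>s_2}w_{g_t}(y)\Big).
\]
The functions $v_{g_t}(x)$ and $w_{g_t}(y)$ are within $K+1/4$ of $-|x-t_1|$ and $|y-t_2|$, respectively. So $P(t)$ differs from $t-s$ by at most $2K+1/2$ in each coordinate. Thus $t\mapsto t-P(t)$ maps the square with centre $s$ and half-side $2K+1/2$ into itself, and by Brouwer's theorem $P(t^*)=0$ for some $t^*$.

As $s_1$ and $s_2$ are irrational, at $t^*$ both suprema equal $V_{g_{t^*}}$ and both infima equal $W_{g_{t^*}}$. Hence for every $\delta>0$ there are $x'<s_1<x''$ and $y'<s_2<y''$ which are $\delta$-optimal at $t^*$. By \eqref{flat} and Lemma~\ref{rect}(iii), $\rho_s(t^*)=0$. So $t^*=s$, and the claim is proved.

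Assume now that some $z_N$ is a saddle point of some $g_t$, and let $\delta:=\omega_N/16$. Choose $s\in S$ so close to $t$ that $x_N$ and $y_N$ are $\delta$-optimal at $s$. By the claim there are $x\ne x_N$ and $y\ne y_N$ which are also $\delta$-optimal at $s$. For the rectangle $R$ with opposite vertices $z_N$ and $(x,y)$, \eqref{flat} gives $|D_s(R)|<\omega_N/4$. This contradicts Lemma~\ref{rect}(ii), so (b) holds.

\smallskip

In the general case identify $\Q$ with countably infinite closed discrete sets $X_0\subset X$ and $Y_0\subset Y$. Extend $f_t$ by $-\infty$ on $(X\setminus X_0)\times Y_0$, by $+\infty$ on $X_0\times(Y\setminus Y_0)$, and by $0$ on $(X\setminus X_0)\times(Y\setminus Y_0)$. The result is a continuous family in $\F$. For any perturbation, $v_{g_t}=-\infty$ outside $X_0$ and $w_{g_t}=+\infty$ outside $Y_0$, while on $X_0$ and $Y_0$ these functions are the ones of the restriction of $g_t$ to $X_0\times Y_0$. So $g_t$ has the same gap and the same saddle points as this restriction.
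\end{proof}

\begin{rem}
The unboundedness of the parameter space plays no role for small perturbations. For $K=1$ the proof uses only squares of half-side $5/2$. So if a continuous $\frac12$-perturbation of $\{f_t\}_{t\in[-3,3]^2}$ has zero gap, it has no saddle points for $t\in(-\frac12,\frac12)^2$. Hence no continuous $\frac12$-perturbation has saddle points on a dense subset of $[-3,3]^2$.
\end{rem}

\begin{rem}
Although the set of bad parameters may necessarily have interior points, for a family with zero gap over $T=\R^n$ it can be confined to an open set of arbitrarily small Lebesgue measure. Indeed, in the proof of Theorem~\ref{upper} we may then index the cover by positive integers. Choose closed sets $K_i\subset O_i\setminus\bigcup_{l<i}O_l$ whose union has a complement of small measure, and replace $O_i$ by $O_i\setminus\bigcup_{l\ne i}K_l$. For $t\in K_i$ we get $I(t)=J(t)=\{i\}$, so $(x_i,y_i)$ is a saddle point of $g_t$.
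\end{rem}

\section{Well-posedness of parametric saddle point problems}

Following \cite{KMZ}, we call the saddle point problem for $g\in\F$ \emph{well-posed} if $g$ has exactly one saddle point and every sequence $\{(x_n,y_n)\}_n$ with $v_g(x_n)\to V_g$ and $w_g(y_n)\to W_g$ converges to it. In first countable spaces a single problem with zero gap can be made well-posed by a small perturbation \cite[Theorem~4.3]{KMZ}. For families the admissible dimension drops from one to zero.

\begin{theo}
Suppose that $X$ and $Y$ are first countable and not both singletons. For a normal space $T$ the following are equivalent:
\begin{enumerate}
\item[(a)] for every continuous family $\{f_t\}_{t\in T}$ with zero gap and every $\eps>0$ there is a continuous $\eps$-perturbation whose saddle point problems are all well-posed;
\item[(b)] $\dim T=0$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\dim T=0$, and take $\{g_t\}$ from the proof of Theorem~\ref{upper} with $\eps/2$ in place of $\eps$. The open sets $O_i$ are now pairwise disjoint, and $(x_i,y_i)$ is a saddle point of $g_t$ for $t\in O_i$.

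We continue as in \cite[Theorem~4.3]{KMZ}. Let $\{U_m\}_{m\ge1}$ be a local base of open sets at $x_i$, and let $q_m:X\to[0,1]$ be continuous with $q_m(x_i)=0$ and $q_m=1$ outside $U_m$. The function $k_i':=\frac\eps2\sum_m2^{-m}q_m$ vanishes at $x_i$, and every sequence along which it tends to $0$ converges to $x_i$. Construct $r_i'$ on $Y$ in the same way. Then $\tilde g_t:=g_t-k_i'+r_i'$, $t\in O_i$, is a continuous $\eps$-perturbation of $\{f_t\}$. The point $(x_i,y_i)$ is a saddle point of $\tilde g_t$ with value $c:=g_t(x_i,y_i)$, and
\[
v_{\tilde g_t}(x)\le\tilde g_t(x,y_i)\le c-k_i'(x),\qquad w_{\tilde g_t}(y)\ge\tilde g_t(x_i,y)\ge c+r_i'(y).
\]
These inequalities show that the problem is well-posed.

\smallskip

Let $\dim T\ge1$. By symmetry we may suppose that $X$ contains two points $x_0\ne x_1$. Take $F:T\to[-1,1]$ satisfying \eqref{stable} with $n=1$. Let $f_t(x,y)$ equal $3$ for $x=x_0$, $3+F(t)$ for $x=x_1$, and $0$ otherwise. This is a continuous family with zero gap. For any continuous $\frac12$-perturbation, \eqref{stable} gives $t$ with $F(t)-k_t(x_1)+k_t(x_0)=0$. Then both $x_0$ and $x_1$ maximize $v_{g_t}$, so $g_t$ has either no saddle point or at least two.
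\end{proof}

\begin{thebibliography}{99}

\bibitem{DP} R. Deville and A. Proch\'azka, A parametric variational principle and residuality, J. Funct. Anal. 256 (2009), 3568--3587.

\bibitem{Ek} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324--353.

\bibitem{En} R. Engelking, Theory of Dimensions, Finite and Infinite, Heldermann, Lemgo, 1995.

\bibitem{GKR} D. Gaumont, D. Kamburova and J. P. Revalski, Generic variational principles for supinf problems with constraints, arXiv:2609.28289 (2026).

\bibitem{Ge} P. G. Georgiev, Parametric Borwein--Preiss variational principle and applications, Proc. Amer. Math. Soc. 133 (2005), 3211--3225.

\bibitem{KMZ} D. Kamburova, R. Marinov and N. Zlateva, Saddle points in completely regular topological spaces, arXiv:2306.14001 (2023).

\bibitem{KR10} P. S. Kenderov and J. P. Revalski, Dense existence of solutions of perturbed optimization problems and topological games, C. R. Acad. Bulgare Sci. 63 (2010), 937--942.

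\bibitem{KR17} P. S. Kenderov and J. P. Revalski, Variational principles for supinf problems, C. R. Acad. Bulgare Sci. 70 (2017), 1635--1642.

\bibitem{Mi} E. Michael, Continuous selections I, Ann. of Math. 63 (1956), 361--382.

\bibitem{Sh} L. S. Shapley, Some topics in two-person games, in: Advances in Game Theory, Ann. of Math. Studies 52, Princeton, 1964, 1--28.

\bibitem{SS} L. S. Shapley and R. N. Snow, Basic solutions of discrete games, in: Contributions to the Theory of Games I, Ann. of Math. Studies 24, Princeton, 1950, 27--35.

\bibitem{TZ} H. Topalova and N. Zlateva, Generic continuity of the perturbed minima of certain parametric optimization problems, arXiv:2410.09526 (2024).

\bibitem{Ve} L. Vesel\'y, A parametric smooth variational principle and support properties of convex sets and functions, J. Math. Anal. Appl. 350 (2009), 550--561.

\end{thebibliography}

\end{document}
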